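# The Time–Sample Tradeoff of Learning Reserve Prices in Second-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Setting the reserve price of an auction as a function of its features is a non-convex learning problem, and Mohri and Muñoz Medina showed that no non-trivial convex loss on prices is consistent with it. We study how much computation the problem requires for a given amount of data. The goal is to come within $\epsilon$ of the revenue of the best linear reserve of norm at most $\Lambda$, under an arbitrary distribution. Let $\kappa=\Lambda/\epsilon$. For every sample size $\kappa^{10}\le m\le e^{\kappa}$, we give a convex algorithm with running time $\exp(O(\kappa^2/\ln m))$ times the dimension. We prove that statistical query algorithms need $\exp(\Omega(\kappa^2/\ln m))$ queries of the corresponding tolerance. Away from the ends of the range, the constants in the two exponents are $\pi^2/2$ and $\pi^2/(2e)$. Under a conjecture on noisy parities, the exponent is optimal for all algorithms up to a logarithmic factor. Under Gap-ETH, any algorithm that returns a linear reserve needs time $\exp(\Omega(\kappa^2))$, however much data it has. The upper bound also holds for kernels and for every Lipschitz loss.

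## 1 Introduction

An ad exchange running second-price auctions controls its revenue mainly through the reserve price. It sees features of each impression before the bids arrive, and it keeps a large log of past auctions. Mohri and Muñoz Medina (2014) formulated the choice of a feature-based reserve as a supervised learning problem. They proved generalization bounds and showed that a consistent convex loss on prices must be constant. They therefore proposed a non-convex surrogate, minimized over linear functions of bounded norm by difference-of-convex (DC) programming. That algorithm is only guaranteed to reach a critical point, which leaves open the cost of actually learning a near-optimal reserve.

Later work has taken two directions. The first uses tractable objectives and accepts a gap to the optimal revenue (Muñoz Medina and Vassilvitskii, 2017; Shen et al., 2019; Biggs, 2022). The second attacks the non-convex problem. Huchette et al. (2020) gave a mixed-integer formulation and showed that exact optimization is hard. For posted prices, Liu et al. (2020) gave an approximation scheme with running time exponential in $\mathrm{poly}(1/\epsilon)$, and ruled out a fully polynomial one under the Exponential Time Hypothesis. Huh and Kandasamy (2025) gave an online scheme whose running time over $m$ rounds scales as $(m/\epsilon)^{O(1/\epsilon^2)}$, together with a further hardness result. All these hardness results concern algorithms that output a linear or affine function.

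We let the seller output any reserve function, and ask how the time $T$ needed to compete with the best linear reserve depends on the number $m$ of logged auctions. The answer is the curve
$$\ln T\cdot\ln m=\Theta(\Lambda^2/\epsilon^2).$$
The upper bound is an ordinary learning algorithm. The matching lower bound is unconditional in the statistical query model. Every point of the curve is attained by a *convex* program, whose loss acts on a vector rather than on a price.

The closest results in learning theory concern halfspaces and single neurons. Shalev-Shwartz et al. (2011) and Goel et al. (2017) avoid non-convexity by embedding polynomial approximations in a kernel space, at the cost of exponentially many samples. Our endpoint $m=e^\kappa$ is an analogue of their results for the discontinuous revenue. Diakonikolas et al. (2019) separate proper from improper learning of large-margin halfspaces. Shalev-Shwartz et al. (2012) proposed studying running time as a function of sample size, and for kernel halfspaces they list upper bounds at two sample sizes. Daniely et al. (2013) proved a conditional gap for halfspaces over sparse vectors. Continuous tradeoffs are known for specific random models, such as random constraint satisfaction (Raghavendra et al., 2017; Kothari et al., 2017). We are not aware of an earlier algorithm attaining the curve above for arbitrary distributions, even for Lipschitz losses.

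Section 2 defines the problem and states the main theorem. Section 3 introduces the surrogate and a hypothesis set of random features. The variance of these features is the parameter that exchanges time for data. Section 4 gives the algorithm and Section 5 the lower bounds.

## 2 Reserve price selection problem

An auction consists of a feature vector $\mathbf x\in\mathbb R^d$ with $\|\mathbf x\|\le1$ and the two highest bids $\mathbf b=(b^{(1)},b^{(2)})$, where $b^{(1)}\ge b^{(2)}\ge0$. The loss of a reserve $r$ is the negative of its revenue:
$$L(r,\mathbf b)=-\max(r,b^{(2)})\,\mathbb 1_{r\le b^{(1)}}.$$
A negative reserve acts as the reserve $0$. Auctions are drawn i.i.d. from an unknown distribution $D$. Bids are bounded, although the bound will play no role. We write $\mathcal L(h)=\mathbb E_D[L(h(\mathbf x),\mathbf b)]$ and let $\mathcal L^*$ be the infimum of $\mathcal L$ over the functions $\mathbf x\mapsto\mathbf w\cdot\mathbf x$ with $\|\mathbf w\|\le\Lambda$.

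**Definition 1.** An *$\epsilon$-learner* is a randomized algorithm that, for every $D$, returns a function $h$ with $\mathbb E[\mathcal L(h)]\le\mathcal L^*+\epsilon$. Its running time includes the time to evaluate $h$ at one point. It is *proper* if $h$ is always linear, of any norm.

A *statistical query* learner (Kearns, 1998) receives no sample. It adaptively chooses functions $\phi(\mathbf x,\mathbf b)\in[-1,1]$ and obtains $\mathbb E_D[\phi]$ up to an adversarial error of at most $\tau$, the *tolerance*. The tolerance $m^{-1/2}$ is the accuracy of an average over $m$ auctions. Gradient methods, regression and search over candidate reserves can all be run in this model.

**Theorem 2.** *Let $\kappa=\Lambda/\epsilon$ exceed an absolute constant, and let $\kappa^{10}\le m\le e^\kappa$.*

*(a) There is an $\epsilon$-learner that uses $m$ auctions and runs in time $d\cdot Q$, where*
$$\ln Q\le\frac{\pi^2\kappa^2}{2\ln(m/\kappa^9)}+O(\kappa).$$
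*It can instead be run with at most $Q$ statistical queries of tolerance $m^{-1/2}$.*

*(b) If $d\ge\kappa^2$, every $\epsilon$-learner making at most $Q$ statistical queries of tolerance $m^{-1/2}$ satisfies*
$$\ln Q\ge(1-o(1))\frac{\pi^2\kappa^2}{2e\ln m}-\ln m,$$
*where $o(1)\to0$ as $\kappa\to\infty$, uniformly in $m$.*

In this range, $\ln(m/\kappa^9)\ge\frac1{10}\ln m$ and $\ln m\le\kappa\le\kappa^2/\ln m$. Since $\pi^2/(2e)>1.8$, the optimal number of queries satisfies $\ln Q=\Theta(\kappa^2/\ln m)$ throughout. When $\ln\kappa\ll\ln m\ll\kappa$, it satisfies
$$\frac{\pi^2}{2e}-o(1)\;\le\;\frac{\ln Q\cdot\ln m}{\kappa^2}\;\le\;\frac{\pi^2}{2}+o(1).$$

The loss is positively homogeneous in $(r,\mathbf b)$. After dividing bids by $\Lambda$, we may assume from now on that $\Lambda=1$ and $\epsilon=1/\kappa$.

## 3 Learning guarantees

The upper bound uses only two properties of the loss:
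$$r\mapsto L(r,\mathbf b)+r\ \text{ is non-decreasing},\qquad L(1,\mathbf b)-L(-1,\mathbf b)\le2.\tag{1}$$
For the first, $L(r,\mathbf b)+r$ equals $r-b^{(2)}$ below the second bid, $0$ between the bids, and $r$ above the first bid. For the second, the difference is at most $0$ if $b^{(1)}\ge1$, and equals $b^{(2)}<1$ otherwise.

### 3.1 Surrogate loss

Fix an integer $J$, and let $\Delta=2/J$ and $t_j=-1+j\Delta$ for $0\le j\le J$. For $j\ge1$, define
$$c_j(\mathbf b)=L(t_j,\mathbf b)-L(t_{j-1},\mathbf b)+\Delta.$$
By (1), these numbers are non-negative and sum to at most $4$.

Our predictions are vectors $U\in\mathbb R^J$. The entry $U_j$ plays the role of an underestimate of the probability that the reserve is at least $t_j$. The entries need not be monotone or lie in $[0,1]$.

**Definition 3.** Let $\overline U_j=\max(0,U_j,U_{j+1},\dots,U_J)$. The surrogate loss is
$$\Phi(U,\mathbf b)=L(-1,\mathbf b)-\Delta\sum_{j=1}^J\min(U_j,1)+\sum_{j=1}^Jc_j(\mathbf b)\,\overline U_j.$$
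For $\alpha\in(0,1)$, the reserve $r_\alpha(U)$ is the largest $t_j$ with $U_j>\alpha$, or $-1$ if there is none.

**Proposition 4.** *The following hold for every $\mathbf b$.*

1. *$\Phi(\cdot,\mathbf b)$ is convex and $6$-Lipschitz for the norm $\|\cdot\|_\infty$.*
2. *For every $U$, $\int_0^1L(r_\alpha(U),\mathbf b)\,d\alpha\le\Phi(U,\mathbf b)$.*
3. *If $z\in[-1,1]$ and $U_j\le\mathbb 1_{t_j\le z}$ for all $j$, then*
$$\Phi(U,\mathbf b)\le L(z,\mathbf b)+\Delta+\Delta\sum_{j=1}^J(\mathbb 1_{t_j\le z}-U_j).$$

**Proof.** The functions $-\min(U_j,1)$ and $\overline U_j$ are convex and $1$-Lipschitz. Their coefficients are non-negative and sum to at most $2+4$. This proves the first claim.

For $j\ge1$, we have $r_\alpha(U)\ge t_j$ exactly when $\overline U_j>\alpha$. Telescoping gives
$$L(r_\alpha(U),\mathbf b)=L(-1,\mathbf b)+\sum_j(c_j-\Delta)\mathbb 1_{\overline U_j>\alpha}.$$
The indicator integrates to $\min(\overline U_j,1)$, which lies between $\min(U_j,1)$ and $\overline U_j$. This proves the second claim.

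For the third, let $s_j=\mathbb 1_{t_j\le z}$. This sequence is non-negative and non-increasing, so $\overline U_j\le s_j$. Also $\min(U_j,1)=U_j$. Hence
$$\Phi(U,\mathbf b)\le L(-1,\mathbf b)+\sum_j(c_j-\Delta)s_j+\Delta\sum_j(s_j-U_j).$$
The first two terms add up to $L(t,\mathbf b)$, where $t$ is the largest grid point not above $z$. By (1), $L(t,\mathbf b)\le L(z,\mathbf b)+\Delta$. ∎

The third claim is what handles the discontinuity. At the highest bid, $c_j$ can be of order one, so overestimating a single coordinate can be expensive. Underestimates are charged only through their average. We therefore need a low-frequency approximation of a step from below, and use the following classical result (Vaaler, 1985; Montgomery, 1994, Chapter 1).

**Lemma 5 (Selberg).** *For every closed arc $I\subset\mathbb R/\mathbb Z$ and integer $K\ge1$, there is a real trigonometric polynomial $S$ of degree at most $K$ with $S\le\mathbb 1_I$ and $\int_0^1(\mathbb 1_I-S)=1/(K+1)$.*

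Take $I=[0,\frac12]$. By averaging $S(s)$ with $S(\frac12-s)$, we may assume that $S$ is symmetric about $\frac14$. Half of its error then lies in $[-\frac14,\frac14]$. Define
$$\beta(t)=S(t/8)=\sum_{|k|\le K}\beta_ke^{i\omega_kt},\qquad\omega_k=\frac{\pi k}{4}.$$
Then
$$\beta(t)\le\mathbb 1_{t\ge0}\ \text{ on }[-2,2],\qquad\int_{-2}^2(\mathbb 1_{t\ge0}-\beta(t))\,dt=\frac4{K+1}.\tag{2}$$
Each Fourier coefficient of $S$ is within $1/(K+1)$ of that of $\mathbb 1_I$. Thus $|\beta_k|\le1$ for all $k$, and $|\beta_k|\le\frac1{\pi|k|}+\frac1{K+1}$ for $k\ne0$. It follows that $\sum_k|\beta_k|\le3K$ and $|\beta'|\le\sum_k|\omega_k\beta_k|\le2K$.

From now on $J=20K^3$. We encode a price $z$ by the vector $U^z=(\beta(z-t_j))_{j=1}^J$.

**Proposition 6.** *For all $z\in[-1,1]$ and all $\mathbf b$,*
$$\Phi(U^z,\mathbf b)\le L(z,\mathbf b)+\frac4{K+1}+\frac1{K^2}.$$

**Proof.** By (2), the third claim of Proposition 4 applies. Its last term is a Riemann sum over $[z-1,z+1]$ of the function $\mathbb 1_{t\ge0}-\beta(t)$. On $[-2,2]$ this function is non-negative and has total variation at most $1+8K\le9K$. The Riemann sum is therefore at most $4/(K+1)+9K\Delta$. Finally, $\Delta+9K\Delta\le10K\Delta=1/K^2$. ∎

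### 3.2 Hypothesis set

We next construct a convex set that approximately contains each map $\mathbf x\mapsto U^{\mathbf w\cdot\mathbf x}$. The construction combines random features (Rahimi and Recht, 2007), Gaussian perturbation of the weight vector as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002), and deconvolution (Stefanski and Carroll, 1990).

Fix $\sigma>0$. For $\mathbf u\in\mathbb R^d$, define $\Psi(\mathbf u,\mathbf x)\in\mathbb R^J$ by
$$\Psi_j(\mathbf u,\mathbf x)=\sum_{|k|\le K}\beta_k\,e^{\sigma^2\omega_k^2\|\mathbf x\|^2/2}\,e^{i\omega_k(\mathbf u\cdot\mathbf x-t_j)}.$$
This is real because $\beta_{-k}=\overline{\beta_k}$. The middle factor cancels the Gaussian characteristic function, so
$$\mathbb E_{\mathbf u\sim\mathcal N(\mathbf w,\sigma^2I)}[\Psi(\mathbf u,\mathbf x)]=U^{\mathbf w\cdot\mathbf x},\qquad\|\Psi(\mathbf u,\mathbf x)\|_\infty\le B:=3Ke^{\sigma^2\omega_K^2/2}.\tag{3}$$

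Draw $\mathbf u_1,\dots,\mathbf u_N$ independently from $\mathcal N(0,\sigma^2I)$. For a probability vector $\mathbf p\in\mathbb R^N$, let
$$U_{\mathbf p}(\mathbf x)=\sum_{i=1}^Np_i\Psi(\mathbf u_i,\mathbf x),\qquad F(\mathbf p)=\mathbb E_D[\Phi(U_{\mathbf p}(\mathbf x),\mathbf b)].$$
The function $F$ is convex.

**Theorem 7.** *Let $\delta\in(0,1)$ and $N\ge A/\delta^2$, where*
$$A=\exp\Big(\frac1{2\sigma^2}+\frac{\sqrt{2\ln(1/\delta)}}{\sigma}\Big).$$
*Then, for every $D$,*
$$\mathbb E_{\mathbf u_1,\dots,\mathbf u_N}\Big[\min_{\mathbf p}F(\mathbf p)\Big]\le\mathcal L^*+\frac4{K+1}+\frac1{K^2}+24JB\delta.$$

The proof rests on a truncated importance sampling argument, in the manner of Chatterjee and Diaconis (2018).

**Lemma 8.** *Under the conditions of Theorem 7, let $\|\mathbf w\|\le1$. There is a probability vector $\mathbf p$, depending only on $\mathbf w,\mathbf u_1,\dots,\mathbf u_N$, such that $\mathbb E\|U_{\mathbf p}(\mathbf x)-U^{\mathbf w\cdot\mathbf x}\|_\infty\le4JB\delta$ for every $\mathbf x$.*

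**Proof.** Let $P_{\mathbf w}=\mathcal N(\mathbf w,\sigma^2I)$. Its density with respect to $P_0$ is
$$f(\mathbf u)=\exp\big(\mathbf w\cdot\mathbf u/\sigma^2-\|\mathbf w\|^2/(2\sigma^2)\big).$$
Under $P_{\mathbf w}$, $\ln f$ is Gaussian with mean $\|\mathbf w\|^2/(2\sigma^2)$ and standard deviation $\|\mathbf w\|/\sigma$. Hence $P_{\mathbf w}(f>A)\le\delta$. The truncation $\tilde f=\min(f,A)$ therefore satisfies $\mathbb E_{P_0}|f-\tilde f|\le\delta$ and $\mathbb E_{P_0}[\tilde f^2]\le A$. Adding bias and standard deviation, we obtain for every function $g$ with $|g|\le1$
$$\mathbb E\Big|\frac1N\sum_i\tilde f(\mathbf u_i)g(\mathbf u_i)-\mathbb E_{P_{\mathbf w}}[g]\Big|\le\delta+\sqrt{A/N}\le2\delta.\tag{4}$$

Let $Z=\frac1N\sum_i\tilde f(\mathbf u_i)>0$ and $p_i=\tilde f(\mathbf u_i)/(NZ)$. Applying (4) to each coordinate of $\Psi(\cdot,\mathbf x)/B$ and using (3) gives
$$\mathbb E\|ZU_{\mathbf p}(\mathbf x)-U^{\mathbf w\cdot\mathbf x}\|_\infty\le2JB\delta.$$
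Applying (4) to $g=1$ gives $\mathbb E\|(1-Z)U_{\mathbf p}(\mathbf x)\|_\infty\le2B\delta$. The triangle inequality completes the proof. ∎

**Proof (of Theorem 7).** Fix $\mathbf w$ and take $\mathbf p$ from Lemma 8. Since $\Phi$ is $6$-Lipschitz,
$$\mathbb E[F(\mathbf p)]\le\mathbb E_D[\Phi(U^{\mathbf w\cdot\mathbf x},\mathbf b)]+24JB\delta.$$
Apply Proposition 6 and take the infimum over $\mathbf w$. ∎

This explains the tradeoff. The number of features, which governs the running time, is about $e^{1/(2\sigma^2)}$. Their squared magnitude, which governs the sample size, is about $e^{\sigma^2\omega_K^2}$. The product of the two exponents is $\omega_K^2/2$ for every $\sigma$, and accuracy $\epsilon$ is reached at $\omega_K\approx\pi/\epsilon$.

## 4 Algorithms

### 4.1 Linear case

We minimize $F$ by exponentiated gradient (Kivinen and Warmuth, 1997), whose sample size depends only logarithmically on $N$. The parameters are
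$$K=\lceil4\kappa\rceil,\qquad\sigma^2=\frac{\ln(m/\kappa^9)}{\omega_K^2},\qquad\delta=\frac1m,\qquad N=\lceil m^2A\rceil,\qquad G=6B.$$
Let $\nabla\Phi$ denote a subgradient in $U$, with ties broken by a fixed rule. Define $\mathbf g(\mathbf p;\mathbf x,\mathbf b)\in\mathbb R^N$ by
$$g_i(\mathbf p;\mathbf x,\mathbf b)=\nabla\Phi(U_{\mathbf p}(\mathbf x),\mathbf b)\cdot\Psi(\mathbf u_i,\mathbf x).$$
Since $\|\nabla\Phi\|_1\le6$, we have $|g_i|\le G$. The expectation of $\mathbf g$ under $D$ is a subgradient of $F$ at $\mathbf p$.

> **Algorithm 1**
>
> 1. Draw $\mathbf u_1,\dots,\mathbf u_N\sim\mathcal N(0,\sigma^2I)$ and let $\mathbf p_1$ be uniform.
> 2. For $t=1,\dots,m$, compute $\mathbf g_t=\mathbf g(\mathbf p_t;\mathbf x_t,\mathbf b_t)$ and set $p_{t+1,i}\propto p_{t,i}\exp\big(-\sqrt{2\ln N/m}\;g_{t,i}/G\big)$.
> 3. Let $\bar{\mathbf p}=\frac1m\sum_{t=1}^m\mathbf p_t$ and draw $\alpha$ uniformly from $(0,1)$.
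> 4. Return $h(\mathbf x)=r_\alpha(U_{\bar{\mathbf p}}(\mathbf x))$.

In the statistical query version, $g_{t,i}/G$ is the answer to the query $g_i(\mathbf p_t;\cdot,\cdot)/G$, clipped to $[-1,1]$.

**Proposition 9.** *In both versions, conditionally on $\mathbf u_1,\dots,\mathbf u_N$,*
$$\mathbb E[\mathcal L(h)]\le\min_{\mathbf p}F(\mathbf p)+4G\sqrt{\ln N/m}.$$

**Proof.** For any sequence $\mathbf g_t\in[-G,G]^N$ and any probability vector $\mathbf p$, the update satisfies
$$\sum_t\mathbf g_t\cdot(\mathbf p_t-\mathbf p)\le G\sqrt{2m\ln N}$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With samples, the expectation of $\mathbf g_t$ given the past is a subgradient of $F$ at $\mathbf p_t$. With queries, $\mathbf g_t$ is within $G/\sqrt m$ of a subgradient in each coordinate. In either case, convexity gives
$$\mathbb E[F(\bar{\mathbf p})]-F(\mathbf p)\le G\,\frac{\sqrt{2\ln N}+2}{\sqrt m}\le4G\sqrt{\frac{\ln N}m}.$$
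By the second claim of Proposition 4, $\mathbb E_\alpha[\mathcal L(h)]\le F(\bar{\mathbf p})$. ∎

**Proof (of Theorem 2(a)).** Write $\lambda=\ln(m/\kappa^9)$. We have $\omega_K\le\pi\kappa+1$, $\ln m\le10\lambda$ and $\ln m\le\kappa$. Therefore
$$\ln N\le\frac{\omega_K^2}{2\lambda}+\omega_K\sqrt{\frac{2\ln m}\lambda}+2\ln m+1\le\frac{\pi^2\kappa^2}{2\lambda}+O(\kappa).$$
In particular, $\ln N=O(\kappa^2)$. Since $B=3K\sqrt{m/\kappa^9}$,
$$4G\sqrt{\ln N/m}=O(\kappa^{-5/2}),\qquad24JB\delta=O(\kappa^{-11/2}).$$
Both are below $1/K^2$ for large $\kappa$. Theorem 7 and Proposition 9 now give
$$\mathbb E[\mathcal L(h)]-\mathcal L^*\le\frac4{K+1}+\frac3{K^2}\le\frac4K\le\epsilon.$$
The algorithm takes $O(mN(d+JK))$ operations, or $mN$ queries. The factor $mJK$ is $e^{O(\kappa)}$. ∎

We have counted operations on real numbers. Exact arithmetic is not needed: the proof tolerates an error of $\kappa^{-3}$ in the features, because $\Phi$ is Lipschitz and the rounding inequality holds for every $U$.

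### 4.2 Kernels and other losses

The algorithm uses $\mathbf x$ only through $\|\mathbf x\|^2$ and the values $\mathbf u_i\cdot\mathbf x$. For a positive definite kernel $\mathsf k$ with $\mathsf k(x,x)\le1$, these values form independent Gaussian processes with covariance $\sigma^2\mathsf k$. They can be sampled on the training set, and then conditionally at a test point, at an extra cost polynomial in $m$ per feature. Identity (3) and Lemma 8 involve only the jointly Gaussian pair $(\mathbf u\cdot\mathbf w,\mathbf u\cdot\mathbf x)$, so the analysis is unchanged.

Every $1$-Lipschitz loss satisfies (1). Rescaling gives the following.

**Corollary 10.** *Theorem 2(a) holds with $\kappa=\mu\Lambda/\epsilon$ for every bounded loss that is $\mu$-Lipschitz in the prediction, convex or not.*

For kernel halfspaces with a $\mu$-Lipschitz transfer function, this gives time $\exp(O(\kappa^2/\ln\kappa))$ from polynomially many samples. The polynomial-sample method discussed by Shalev-Shwartz et al. (2012) takes time $\exp(O(\kappa^2\ln\kappa))$.

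## 5 Lower bounds

All our hard instances have $b^{(2)}=0$, and we write $v=b^{(1)}\in[0,1]$.

### 5.1 Statistical queries

We start from an equal-revenue distribution, in which the features are useless. We then move each bid to just above a nearby point of the lattice $\mathbf w\cdot\mathbf x+s\mathbb Z$. A seller who knows $\mathbf w$ gains about $s/2$, but a given query detects the change for very few $\mathbf w$. Hiding structure along an unknown Gaussian direction follows Diakonikolas et al. (2017), and its periodic form follows Bruna et al. (2021).

Fix a small constant $\eta>0$. Asymptotic notation in this subsection refers to $\kappa\to\infty$ with $\eta$ fixed and is uniform in $m$. The constants in $O(\eta)$ are absolute. Set
$$r_0=\eta,\quad r_1=(1+\eta)\eta,\quad z_0=\frac{r_0+r_1}2,\quad\rho^2=1-z_0,\quad s=\frac{2\epsilon}{1-7\eta},\quad\omega=\frac{2\pi}s.$$
Let $\tau=m^{-1/2}$, $\ell=\lceil\ln(8/\tau)\rceil\le\frac12\ln m+4$, and
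$$\Gamma=(1-\eta)\rho^4\omega^2/e=(1-O(\eta))\,\pi^2\kappa^2/e.$$
Let $p$ be the largest even integer with $4p\ell^2\le\Gamma$, and let $n=2p\ell$. Since $\ln m\le\kappa$ and $\pi^2/e>3$, we have $p\ge2$. Thus $n=\Theta(\kappa^2/\ell)$, so $n=\Omega(\kappa)$ and $n=o(\kappa^2)$. We work in dimension $n+1\le d$ and pad with zeros.

**Features.** Let $\nu^2=(1-\eta)\rho^2/n$. Take $\mathbf x=(\sqrt{z_0},\xi)$, where $\xi\sim\mathcal N(0,\nu^2I_n)$ is conditioned on $\|\xi\|\le\rho$. By the chi-square tail bound, this event has probability $1-e^{-\Omega(n)}$. In particular, the density of $\xi$ is at most twice the Gaussian density.

**Bids.** Let $g(v)=r_0/v^2$. Under $D_{\mathrm{null}}$, the bid is independent of $\mathbf x$, with density $g$ on $[r_0,r_1)$ and its remaining mass at $r_1$. Then $\Pr[v\ge r]=r_0/r$ on $[r_0,r_1]$, so no reserve function earns more than $r_0$.

Let $\psi$ be the $s$-periodic function equal to $1/\eta$ on $[0,\eta s)$ and to $0$ on $[\eta s,s)$. Its mean is $1$. The function
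$$W(t)=\int_0^t(\psi-1)$$
is $s$-periodic, takes values in $[0,s]$, and has mean $(1-\eta)s/2$.

Let $\theta$ be uniform in the ball of radius $\rho$ in $\mathbb R^n$. The vector $\mathbf w_\theta=(\sqrt{z_0},\theta)$ has norm at most $1$ and sets the reserve $z=z_0+\theta\cdot\xi$. Under $D_\theta$, the bid given $\mathbf x$ has density $g(v)\psi(v-z)$ on $[r_0,r_1)$ and its remaining mass at $r_1$. This is well defined, since the density integrates to at most $(r_1-r_0+s)/r_0<1$.

**Lemma 11.** *Averaged over $\theta$, the revenue of $\mathbf w_\theta$ under $D_\theta$ is at least $r_0+(1+2\eta)\epsilon-o(\epsilon)$.*

**Proof.** Suppose $z\in[r_0,r_1]$. Integrating by parts and using $W(0)=0$,
$$\begin{aligned}
\Pr[v\ge z\mid\mathbf x]&=\frac{r_0}z-\int_{r_0}^zg(v)W'(v-z)\,dv\\
&=\frac{r_0}z+g(r_0)W(r_0-z)+\int_{r_0}^zg'(v)W(v-z)\,dv\\
&\ge\frac{r_0}z+\frac{W(r_0-z)}{r_0}-s\big(g(r_0)-g(r_1)\big).
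\end{aligned}$$
Since $r_1(g(r_0)-g(r_1))\le2\eta$, the conditional revenue is at least $r_0+W(r_0-z)-2\eta s$.

With probability $1-2^{-n}$, we have $\|\theta\|\ge\rho/2$. Fix such a $\theta$. Up to total variation $e^{-\Omega(n)}$, the variable $z$ is Gaussian with mean $z_0$ and standard deviation $\Theta(n^{-1/2})$. It leaves $[r_0,r_1]$ with probability $e^{-\Omega(n)}$. All these exceptional probabilities are $o(\epsilon)$.

Let $\gamma$ be the density of this Gaussian. Its total variation as a function is $2\max\gamma$. Comparing a Riemann sum with the integral gives, for every $t$,
$$\Big|s\sum_{j\in\mathbb Z}\gamma(t+js)-1\Big|\le2s\max\gamma=O(s\sqrt n)=o(1).$$
Thus $z$ is asymptotically uniform modulo $s$, and $\mathbb E[W(r_0-z)]=(1-\eta)s/2-o(s)$. The revenue is at least $r_0+(1-5\eta)s/2-o(\epsilon)$. The claim follows from $(1-5\eta)/(1-7\eta)\ge1+2\eta$. ∎

**Lemma 12.** *For every query $\phi$,*
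$$\Pr_\theta\big[\,|\mathbb E_{D_\theta}\phi-\mathbb E_{D_{\mathrm{null}}}\phi|>\tau\,\big]\le ne^{-p\ell}.$$

**Proof.** The difference of the two expectations is
$$E(\theta)=\mathbb E_\xi\int_{r_0}^{r_1}\big(\phi(\mathbf x,v)-\phi(\mathbf x,r_1)\big)\,g(v)\,\big(\psi(v-z)-1\big)\,dv.$$
Expand $\psi(t)-1=\sum_{k\ne0}\psi_ke^{ik\omega t}$, where $|\psi_k|\le1$. At $t=v-z$, the series converges in $L^2([r_0,r_1])$ uniformly in $z$. Hence $|E(\theta)|\le\sum_{k\ne0}|E_k(\theta)|$, where
$$E_k(\theta)=\mathbb E_\xi\big[\phi_k(\xi)e^{-ik\omega\theta\cdot\xi}\big],\qquad\phi_k(\xi)=\int_{r_0}^{r_1}\big(\phi(\mathbf x,v)-\phi(\mathbf x,r_1)\big)g(v)e^{ik\omega v}\,dv.$$
We have $|\phi_k|\le2\eta\le1$. So $E_k(\theta)$ is the Fourier transform, evaluated at $k\omega\theta$, of a function bounded in modulus by twice the density of $\mathcal N(0,\nu^2I_n)$. Since $p$ is even, the majorant lemma (Lemma 16 in the appendix) gives
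$$\int_{\mathbb R^n}|E_k(\theta)|^p\,d\theta\le2^p\int_{\mathbb R^n}e^{-pk^2\omega^2\nu^2\|\theta\|^2/2}\,d\theta=2^p\Big(\frac{2\pi}{pk^2\omega^2\nu^2}\Big)^{n/2}.$$
By Stirling's bound, the ball of radius $\rho$ has volume
$$\frac{(\pi\rho^2)^{n/2}}{(n/2)!}\ge\frac1n\Big(\frac{2\pi e\rho^2}n\Big)^{n/2}.$$
Dividing by this volume, and using $n=2p\ell$ and $\omega^2\nu^2\rho^2=e\Gamma/n$, we obtain
$$\mathbb E_\theta|E_k|^p\le2^pn\Big(\frac n{epk^2\omega^2\nu^2\rho^2}\Big)^{n/2}=2^pn\Big(\frac{4p\ell^2}{e^2k^2\Gamma}\Big)^{n/2}\le2^pn\,(e|k|)^{-2p\ell}.$$
By Minkowski's inequality,
$$(\mathbb E_\theta|E|^p)^{1/p}\le2n^{1/p}e^{-2\ell}\sum_{k\ne0}|k|^{-2\ell}\le8n^{1/p}e^{-2\ell}.$$
Markov's inequality and $8/\tau\le e^\ell$ complete the proof. ∎

**Proof (of Theorem 2(b)).** For $D_\theta$, use the oracle that answers $\mathbb E_{D_{\mathrm{null}}}\phi$ whenever this answer is valid, and answers exactly otherwise.

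Fix the learner's random bits and run it with the answers $\mathbb E_{D_{\mathrm{null}}}\phi$. This determines at most $Q$ queries and an output $h$, none of which depends on $\theta$. Add the revenue of $h$ as one more query. By Lemma 12, with probability at least $1-(Q+1)ne^{-p\ell}$ over $\theta$, all these answers are valid for $D_\theta$. In that event the learner returns $h$ on $D_\theta$ as well, and $h$ earns at most $r_0+\tau$ there. Revenue never exceeds $1$, so the learner's revenue, averaged over $\theta$ and its random bits, is at most
$$r_0+\tau+(Q+1)ne^{-p\ell}.$$

By Lemma 11, an $\epsilon$-learner earns at least $r_0+2\eta\epsilon-o(\epsilon)$ on average. Since $\tau=o(\epsilon)$, we get $(Q+1)ne^{-p\ell}\ge\eta\epsilon$. By the maximality of $p$,
$$\ln Q\ge p\ell-O(\ln\kappa)\ge\frac\Gamma{4\ell}-2\ell-O(\ln\kappa)\ge(1-O(\eta))\frac{\pi^2\kappa^2}{2e\ln m}-\ln m.$$
The last step uses $\kappa^2/\ln m\ge\kappa$ and $\ln m\to\infty$. Since $\eta$ can be arbitrarily small, the theorem follows. ∎

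### 5.2 General algorithms

The remaining two results are reductions. Both use a pair of bid distributions that reward the parity of the reserve on a grid. Let $1/\Delta$ be a positive even integer, unrelated to the grid of Section 3. Define
$$g_1(r)=\operatorname{dist}(r,2\Delta\mathbb Z),\qquad g_0(r)=\Delta-g_1(r).$$
Thus $g_y(j\Delta)$ equals $\Delta$ if $j\equiv y\pmod2$, and $0$ otherwise.

**Lemma 13.** *For $y\in\{0,1\}$, there is an explicit distribution $V_y$ on $\Delta\mathbb Z\cap[0,1]$ under which every reserve $r\in\mathbb R$ earns at most $(1+g_y(r))/4$. Equality holds for $r\in\Delta\mathbb Z\cap[\frac12,1]$.*

**Proof.** The function $S(r)=(1+g_y(r))/(4r)$ is non-increasing on $(0,1]$, because $rg_y'(r)\le1\le1+g_y(r)$ almost everywhere. Also $S(\frac12)\le1$. Set $\Pr[v\ge r]=S(r)$ at the grid points of $[\frac12,1]$, and put the remaining mass at $0$. By monotonicity, $\Pr[v\ge r]\le S(r)$ on all of $(0,1]$. Reserves outside $(0,1]$ earn nothing. ∎

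In the *$k$-sparse noisy parity problem*, one receives i.i.d. pairs $(\mathbf a,y)$, where $\mathbf a\in\{0,1\}^n$ has at most $k\le n$ ones. Either $y$ is an independent uniform bit, or $y=\mathbf a\cdot\mathbf s\bmod2$ for a secret $\mathbf s\in\{0,1\}^n$, flipped with probability $1/8$. The task is to distinguish the two cases.

**Theorem 14.** *Let $\kappa\ge2^{10}\sqrt{nk}$ and $d\ge n+1$. An $\epsilon$-learner using $m$ auctions and time $T$ yields a distinguisher for this problem with advantage at least $0.4$, using $m+O(nk)$ examples and time $T\cdot\mathrm{poly}(d)$.*

**Proof.** Let $\Delta=1/(4\lceil\sqrt k\rceil\lceil\sqrt n\rceil)$. Convert $(\mathbf a,y)$ into an auction with bid $v\sim V_y$, and consider
$$\mathbf x=\Big(\frac45,\frac{\mathbf a}{2\lceil\sqrt k\rceil}\Big),\qquad\mathbf w=\Big(\frac58,\frac{\mathbf s}{2\lceil\sqrt n\rceil}\Big).$$
Both vectors have norm at most $1$. The reserve $\mathbf w\cdot\mathbf x=\frac12+\Delta\,\mathbf a\cdot\mathbf s$ lies in $[\frac12,1]$, and $\frac12$ is an even multiple of $\Delta$.

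Define the *score* of a reserve function with revenue $R$ to be $(4R-1)/\Delta$. By Lemma 13, every score is at most $1$. With uniform labels, every score is at most $\frac12$, since $g_0+g_1=\Delta$. With parity labels, $\mathbf w$ has score $\frac78$. As $\epsilon\le\Delta/64$, the learner's expected score is then at least $\frac{13}{16}$. By Markov's inequality, its score is at least $\frac58$ with probability at least $\frac12$.

Using $O(\Delta^{-2})$ fresh examples, estimate the score with error less than $\frac1{16}$ and confidence $0.95$. Accept if the estimate exceeds $\frac9{16}$. The acceptance probability is at least $0.475$ with parity labels and at most $0.05$ with uniform labels. ∎

For uniform $\mathbf a$ and $\mathbf s$, the best known algorithm takes time $2^{O(n/\ln n)}$ (Blum et al., 2003). If that is optimal, taking $k=n$ shows that every $\epsilon$-learner needs time $\exp(\Omega(\kappa/\ln\kappa))$. Algorithm 1 takes time $d\cdot\exp(O(\kappa))$ with $m=\lfloor e^\kappa\rfloor$.

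For the rest of the curve we need a sparse version of this conjecture, which we formulate as follows. There is $c>0$ such that, for large $n$ and $(\ln n)/c\le k\le n/2$, with $\mathbf a$ uniform of weight $k$ and $\mathbf s$ uniform, any distinguisher with advantage $0.4$ using at most $2^{ck}$ examples takes time $2^{cn/\ln n}$. Assume this, and take $k$ to be a large constant multiple of $\ln m$ and $n=\lfloor\kappa^2/(2^{20}k)\rfloor$. Theorem 14 then shows that, for some $c'>0$ and $d=\lceil\kappa^2\rceil$, every $\epsilon$-learner with $\kappa^{10}\le m\le e^{c'\kappa}$ satisfies
$$\ln T\cdot\ln m=\Omega(\kappa^2/\ln\kappa).$$

### 5.3 Proper learners

The randomized Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It states that time $2^{\Omega(n)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. The standard linear-size gap-preserving reductions (Papadimitriou and Yannakakis, 1991) transfer this to Max-Cut. Thus, for some $\zeta>0$, given an $n$-vertex multigraph and a number $C_0$, it takes time $2^{\Omega(n)}$ to decide whether the largest fraction $C$ of edges in a cut is at least $C_0$ or at most $C_0-\zeta$.

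**Theorem 15.** *Under randomized Gap-ETH, no proper $\epsilon$-learner runs in time $2^{o(\kappa^2)}\mathrm{poly}(d)$, whatever its sample size.*

**Proof.** Let $\Delta=1/(16\lceil\sqrt n\rceil)$. With probability $\frac12$, take $\mathbf x=(\frac45,\mathbf 0)$ and $v\sim V_0$. Otherwise choose a uniform edge $(i,j)$, and take $\mathbf x=(\frac45,(\mathbf e_i-\mathbf e_j)/4)$ and $v\sim V_1$. We claim that the best linear reserve of any norm earns exactly
$$\frac14+\frac\Delta8(1+C),\tag{5}$$
and that this value is attained in the unit ball.

If $\mathbf s\in\{0,1\}^n$ is a maximum cut, the vector $\mathbf w=(\frac{25}{32},4\Delta\mathbf s)$ has norm at most $1$. Its reserves are $\frac58$ and $\frac58+\Delta(s_i-s_j)$. Since $\frac58$ is an even multiple of $\Delta$, Lemma 13 shows that it earns (5).

Conversely, any linear function sets reserves of the form $z$ and $z+u_i-u_j$. Since $g_1$ is subadditive,
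$$g_0(z)+g_1(z+u_i-u_j)\le\Delta+g_1(u_i-u_j).$$
Place the numbers $u_i$ on the circle $\mathbb R/2\Delta\mathbb Z$ and cut it into two halves at a uniformly random position. The edge $(i,j)$ is cut with probability $g_1(u_i-u_j)/\Delta$. The average of this quantity over the edges is therefore at most $C$, and Lemma 13 bounds the revenue by (5).

Run the learner with $\epsilon=\zeta\Delta/80$, so that $\kappa^2=\Theta(n)$. By Markov's inequality, with probability at least $\frac45$ its output earns within $\zeta\Delta/16$ of (5). Computing that revenue exactly decides the Max-Cut instance, since the two cases differ by at least $\zeta\Delta/8$. ∎

The theorem applies to every way of searching for a linear reserve, including DC programming, mixed-integer programming and dimension reduction. Algorithm 1 runs in time $d\cdot2^{o(\kappa^2)}$ already with polynomially many auctions.

## 6 Conclusion

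Learning a feature-based reserve price obeys the tradeoff $\ln T\cdot\ln m=\Theta(\Lambda^2/\epsilon^2)$ in the statistical query model, and one convex algorithm attains the whole curve. The inconsistency of convex losses on prices therefore does not force the seller into non-convex optimization. Under Gap-ETH, searching for a linear reserve is asymptotically slower.

Three gaps remain. The constants in the two exponents differ by a factor of $e$. Outside the statistical query model, our lower bound is conditional and loses a factor of $\ln\kappa$. Finally, we have not optimized the threshold $\kappa^{10}$, and our results do not describe smaller sample sizes.

## Appendix A. Majorant lemma

The following is the even-exponent case of the Hardy–Littlewood majorant property. We use the convention $\hat f(\theta)=\int f(\xi)e^{-i\theta\cdot\xi}\,d\xi$.

**Lemma 16.** *Let $f\colon\mathbb R^n\to\mathbb C$ be measurable with $|f|\le g$, where $g$ is bounded and integrable. Then $\int|\hat f|^p\le\int|\hat g|^p$ for every even integer $p\ge2$.*

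**Proof.** Write $p=2j$. The $j$-fold convolutions $f^{*j}$ and $g^{*j}$ lie in $L^1\cap L^2$ and satisfy $|f^{*j}|\le g^{*j}$ pointwise. By Plancherel's theorem,
$$\int|\hat f|^{2j}=(2\pi)^n\int|f^{*j}|^2\le(2\pi)^n\int(g^{*j})^2=\int|\hat g|^{2j}.\qquad∎$$
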